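# Limits of convergence for nearly symmetric water filling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Iterative Water Filling Algorithm, in which $L$ users play best replies in cyclic order, for the Gaussian interference game with a common crosstalk coefficient $g\in(0,1)$. The algorithm is known to converge when all users have the same fading gains. We determine, up to an absolute constant factor, the largest relative mismatch of the gains that still guarantees convergence. For $L\ge C/(g(1-g))$, where $C$ is an absolute constant, it is of order $\sqrt{1-g}\,(gL)^{-3/2}$. Below a small multiple of this value we prove linear convergence from every starting point. At a larger multiple we construct an open set of four-channel games, each with a unique Nash equilibrium, in almost all of which the algorithm fails to converge from almost every starting point. Finally, if the updating user is drawn uniformly at random and $gL\ge1$, convergence persists up to a mismatch at least of order $\sqrt{1-g}\,(gL)^{-1/2}$.

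**Key-words:** power control, water filling game, Nash equilibrium, iterative water filling, update order.

## 1 Introduction

Transmitters that share frequency bands or time slots, as in OFDM and DSL systems, have to divide a limited power among these resources while interfering with each other. The standard distributed procedure is the Iterative Water Filling Algorithm (IWFA) [13]. The users take turns, and each plays a best reply to the interference present at that moment.

Altman, Avrachenkov and Garnaev [1] formulate this game with individual fading gains and then specialize to the symmetric case, where the gains of all users coincide and the crosstalk coefficient is a constant $g<1$. For that case they obtain the unique Nash equilibrium in closed form. They also give a convergence proof for a version of the algorithm that acts on the Lagrange multipliers, and they observe that IWFA becomes slow as $g$ approaches one. Their motivation is a group of users at roughly equal distances from a base station. Such users have only roughly equal gains, and we ask how closely the gains must agree for IWFA to converge.

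Earlier results do not settle this. Luo and Pang [7] prove linear convergence of IWFA for exactly symmetric crosstalk, where the users minimize a common quadratic function. Without symmetry, the usual contraction condition [7, 11] requires spectral radius below one for the matrix with zero diagonal and off-diagonal entries $g\max_i\alpha^k_i/\alpha^j_i$, where $\alpha^j_i$ are the gains. This forces $g(L-1)<1$. For $g=1$ the algorithm attains the sum capacity with arbitrary gains [14], which might suggest that unequal gains are harmless for $g<1$ too. Examples of non-convergence are known for general interference channels [4, 6], but they do not quantify the distance from symmetry. In the three-user example of [6] with a unique equilibrium, the cross gains exceed the direct ones. The theory of near-potential games [2] gives convergence to a set of approximate equilibria rather than to the equilibrium itself.

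Here we show that, for $L$ at least a constant multiple of $1/(g(1-g))$, the tolerated mismatch is of exact order $\sqrt{1-g}\,(gL)^{-3/2}$. In particular, for every $g\in(0,1)$ and sufficiently many users, IWFA can fail although the gains are arbitrarily close to equal and the equilibrium is unique. The failure occurs for almost every game in an open set, and from the usual zero or uniform starting point.

Our example builds on the slow modes of cyclic coordinate descent for the matrix with unit diagonal and constant off-diagonal entries, which were analyzed by Sun and Ye [12]. In their setting these modes always decay. We bring two of them into resonance and let the mismatch couple them, a mechanism familiar from flutter in mechanics. Our convergence proofs adapt the descent and error bound arguments of [8, 9] to a game in which best replies need not decrease the quadratic function. Random order is known to help in other settings, such as coordinate descent [12] and random finite games [5], and here it tolerates a much larger mismatch.

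Section 2 recalls the single user problem, and Section 3 introduces the nearly symmetric game. Section 4 proves convergence for cyclic and random order. Section 5 reduces one round of IWFA to a recursion, which Section 6 uses to construct an unstable equilibrium. Section 7 passes from instability to non-convergence and states the main result, Theorem 4. Section 8 gives two short examples.

## 2 Reply of a single user

There are $n$ channels with weights $\pi_i>0$. We write
$$\langle x,y\rangle=\sum_{i=1}^n\pi_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle .$$
Products and quotients of vectors are taken componentwise. A strategy of a user with power $\bar T>0$ is a vector $T\ge0$ with $\sum_i\pi_iT_i=\bar T$. Facing noise $\tilde N>0$, the user maximizes $\sum_i\pi_i\ln(1+T_i/\tilde N_i)$. The Kuhn–Tucker conditions give the following standard result [3, 7, 11].

**Lemma 1.** *For a strategy $T$ the following are equivalent:*

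*(a) $T$ is optimal;*

*(b) $T+\tilde N$ is constant on the support of $T$ and is not smaller elsewhere;*

*(c) $\langle T+\tilde N,T'-T\rangle\ge0$ for every strategy $T'$;*

*(d) $T$ is the strategy nearest to $-\tilde N$.*

So the optimal strategy is unique and continuous in the data. For a nonempty set $S$ of channels, define the *reply on $S$* by
$$T_i=\frac{\bar T+\sum_{l\in S}\pi_l(\tilde N_l-\tilde N_i)}{\sum_{l\in S}\pi_l}\quad(i\in S),\qquad T_i=0\quad(i\notin S). \tag{1}$$
This vector meets the power constraint and makes $T+\tilde N$ constant on $S$, but it may have negative entries. The optimal strategy is the reply on its own support, as in the closed form of [1].

## 3 Nearly symmetric water filling game

Now let there be $L$ users with powers $\bar T^j>0$. As in [1], the payoff to user $j$ is
$$v^j(T)=\sum_{i=1}^n\pi_i\ln\left(1+\frac{\alpha^j_iT^j_i}{N_i+g\sum_{k\ne j}\alpha^k_iT^k_i}\right),$$
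where $N_i>0$, $\alpha^j_i>0$ and $g\in(0,1)$. The *mismatch* of the game is
$$\varepsilon=\max_{i,j,k}\ln(\alpha^j_i/\alpha^k_i).$$
The symmetric game is the case $\varepsilon=0$.

User $j$ faces the noise $\tilde N^j=(N+g\sum_{k\ne j}\alpha^kT^k)/\alpha^j$. Put
$$p(T)=N+g\sum_k\alpha^kT^k,\qquad F^j(T)=T^j+\tilde N^j=\frac{p(T)}{\alpha^j}+(1-g)T^j .$$
In one *round* of IWFA, users $1,\dots,L$ in turn replace their vectors by best replies. The starting vectors may be any nonnegative ones, since after one round they are strategies. Throughout, IWFA means this best reply algorithm.

A Nash equilibrium $T^*$ exists by Brouwer's theorem. Dividing $N_i$ and all $\alpha^j_i$ by the same number does not change the game. Hence, in this section and the next, we may assume that $e^{-\varepsilon/2}\le\alpha^j_i\le e^{\varepsilon/2}$. The entries of $\beta^j=\alpha^j-1/\alpha^j$ are then at most $b=2\sinh(\varepsilon/2)$ in absolute value.

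For a strategy profile $T$ put
$$z^j=T^j-T^{j*},\qquad |z|^2=\sum_j\|z^j\|^2,\qquad q=p(T)-p(T^*)=g\sum_j\alpha^jz^j,$$
and introduce the function
$$V(T)=\frac{\|q\|^2}{2g}+\frac{1-g}{2}|z|^2+\sum_j\langle F^j(T^*),z^j\rangle .$$
The last sum is nonnegative by Lemma 1(c). Therefore
$$\|q\|^2\le2gV,\qquad |z|^2\le\frac{2V}{1-g}. \tag{2}$$
For $\varepsilon=0$, the function $V$ is the quadratic potential of [7] up to an additive constant.

**Lemma 2.** *(i) If $b^2gL\le1-g$, then $V(T)\le\sum_j\langle F^j(T),z^j\rangle$ for every strategy profile $T$, and the equilibrium is unique.*

*(ii) If user $j$ adds $d$ to its strategy, changing $T,q$ to $T',q'$, then*
$$V(T')-V(T)=\langle F^j(T),d\rangle+\tfrac12\|d\|^2+\tfrac12\langle\beta^j(q+q'),d\rangle .$$

*Proof.* (i) We have $F^j(T)=F^j(T^*)+q/\alpha^j+(1-g)z^j$ and $1/\alpha^j=\alpha^j-\beta^j$. Hence
$$\sum_j\langle F^j(T),z^j\rangle-V(T)=\frac{\|q\|^2}{2g}+\frac{1-g}2|z|^2-\Big\langle q,\sum_j\beta^jz^j\Big\rangle .$$
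The last inner product is at most $b\sqrt L\,\|q\|\,|z|\le\sqrt{(1-g)/g}\,\|q\|\,|z|$, so the right side is nonnegative. If $T$ is an equilibrium, then $\sum_j\langle F^j(T),z^j\rangle\le0$, so $V(T)=0$ and $T=T^*$.

(ii) Expanding the squares gives
$$V(T')-V(T)=\langle F^j(T)+\beta^jq,d\rangle+\tfrac g2\|\alpha^jd\|^2+\tfrac{1-g}2\|d\|^2 .$$
Now use $(\alpha^j)^2=1+\alpha^j\beta^j$ and $q'=q+g\alpha^jd$. ∎

The uniqueness in (i) is an instance of the known monotonicity criterion; see [7, 10].

## 4 Convergence of the water filling algorithm

By Lemma 1(d), the best reply step $d^j$ of user $j$ at $T$ minimizes $\langle F^j(T),d\rangle+\frac12\|d\|^2$ over all feasible steps $d$. Denote the minimum by $-G^j(T)$. Lemma 1(c) gives $\langle F^j(T)+d^j,d^j\rangle\le0$, so
$$G^j(T)\ge\tfrac12\|d^j\|^2. \tag{3}$$
In both theorems below $\varepsilon\le1/16$. Hence $be^{\varepsilon}\le1.07\,\varepsilon$, and the stated bounds on $\varepsilon$ imply the hypothesis of Lemma 2(i).

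**Theorem 1.** *Let $gL\ge1$ and*
$$\varepsilon\le\frac{\sqrt{1-g}}{16\,(gL)^{3/2}} .$$
*If a round of IWFA takes the strategy profile $T$ to $T'$, then*
$$V(T')\le\Big(1+\frac{1-g}{10(gL)^2}\Big)^{-1}V(T).$$
*Hence IWFA converges linearly to the unique equilibrium from every starting point.*

*Proof.* Let $T_{(j)}$ be the profile after $j$ steps and $q_j$ the corresponding vector $q$. Let $d^j$ be the $j$-th step, $D^2=\sum_j\|d^j\|^2$, and $z=T'-T^*$. For $0\le j\le L$,
$$\|q_L-q_j\|\le ge^{\varepsilon/2}\sqrt L\,D. \tag{4}$$
User $j$ plays a best reply in $T_{(j)}$ and does not move again in the round. Thus $\langle F^j(T_{(j)}),z^j\rangle\le0$ and $F^j(T')-F^j(T_{(j)})=(q_L-q_j)/\alpha^j$. By Lemma 2(i) and (4),
$$V(T')\le\sum_j\big\langle(q_L-q_j)/\alpha^j,z^j\big\rangle\le e^\varepsilon gL\,D\,|z| .$$
With (2) this yields
$$V(T')\le\frac{2e^{2\varepsilon}(gL)^2}{1-g}D^2. \tag{5}$$
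From (2), (4), (5) and $gL\ge1$ we get, for all $j$,
$$\sqrt L\,\|q_j\|\le\Big(\frac{2e^\varepsilon(gL)^{3/2}}{\sqrt{1-g}}+e^{\varepsilon/2}gL\Big)D\le\frac{3e^\varepsilon(gL)^{3/2}}{\sqrt{1-g}}D .$$
Summing Lemma 2(ii) over the round and using (3),
$$V(T')-V(T)\le-\frac{D^2}2+b\sqrt L\,D\max_j\|q_j\|\le-\frac{D^2}2+\frac{3\cdot1.07}{16}D^2\le-\frac{D^2}4 .$$
The claim follows from (5), since $8e^{2\varepsilon}<10$. ∎

The same function handles random order under a weaker hypothesis.

**Theorem 2.** *Let $gL\ge1$ and*
$$\varepsilon\le\frac{\sqrt{1-g}}{16\,(gL)^{1/2}} .$$
*Start from any strategy profile, and at each step let an independently and uniformly chosen user play a best reply. Then a step from $T$ to $T'$ satisfies*
$$\mathbb E[V(T')\mid T]\le\Big(1-\frac{1-g}{8L}\Big)V(T),$$
*and the profiles converge almost surely to the unique equilibrium.*

*Proof.* Let $G=\sum_jG^j(T)$. The step $-\frac{1-g}2z^j$ is feasible for user $j$. So, by Lemma 2(i) and (2),
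$$G\ge\frac{1-g}2V-\frac{(1-g)^2}8|z|^2\ge\frac{1-g}4V,\qquad\text{and thus}\qquad\|q\|^2\le\frac{8gG}{1-g}.$$
By Lemma 2(ii) and (3), the $L$ possible changes of $V$ sum to at most
$$-G+b\|q\|\sqrt{2LG}+be^{\varepsilon/2}G\le-G\Big(1-4b\sqrt{\tfrac{gL}{1-g}}-be^{\varepsilon/2}\Big)\le-\frac G2 .$$
This proves the inequality. The expected values of $V$ are then summable, so $V\to0$ almost surely. ∎

## 5 A recursive approach to one round

From now on we drop the normalization of the gains. Call an equilibrium *strict* if, for every $j$, the vector $F^j(T^*)$ is strictly larger off the support $S_j$ of $T^{j*}$ than on it. By Lemma 1(b), near a strict equilibrium the best reply of user $j$ is the reply on $S_j$.

Fix nonempty sets $S_1,\dots,S_L$, and let $\Psi$ be the affine map in which users $1,\dots,L$ in turn reply on their sets. The algebra of this section holds for all nonzero real gains.

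Let $E_j$ be the space of vectors that vanish off $S_j$ and satisfy $\sum_i\pi_iz_i=0$. The orthogonal projection $P_j$ onto $E_j$ subtracts the weighted mean on $S_j$ and sets the other entries to zero. Let $E=\bigoplus_jE_j$, with the sum of the inner products, and let $\nu=\dim E$. Define $A:E\to\mathbb R^n$, $U:\mathbb R^n\to E$ and $B,B_-:E\to E$ by
$$Az=\sum_j\alpha^jz^j,\qquad (Uq)^j=P_j(q/\alpha^j),$$
$$B=(1-g)I+gUA,\qquad (B_-z)^j=gP_j\Big(\sum_{k<j}\alpha^kz^k/\alpha^j\Big).$$

Let $Y$ be a profile, of arbitrary signs, that meets the power constraints and has $Y^j=0$ off $S_j$. Then $r=\Psi Y-Y$ lies in $E$. Since $P_jF^j=0$ just after the step of user $j$,
$$(I+B_-)r=-\big(P_jF^j(Y)\big)_{j=1}^L. \tag{6}$$
Adding $z\in E$ to $Y$ adds $Bz$ to $(P_jF^j(Y))_j$. So the linear part $M:E\to E$ of $\Psi$ is given by
$$(I+B_-)(I-M)=B. \tag{7}$$

The spectrum of $M$ can be read from an $n\times n$ matrix. Put $\gamma=g/(1-g)$ and $Q_jq=\alpha^jP_j(q/\alpha^j)$. This is a projection of rank $\dim E_j$, and it equals $P_j$ when $\alpha^j$ is constant on $S_j$. Introduce the matrix polynomials
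$$\Pi(s)=(I+sQ_1)\cdots(I+sQ_L),\qquad H(s)=I+\gamma\,\frac{\Pi(s)-I}s .$$

**Lemma 3.** *For $\lambda\ne0$ and $s=\gamma(1-1/\lambda)$,*
$$\det(\lambda I-M)=((1-g)\lambda)^\nu\det H(s).$$

*Proof.* By continuity we may assume $\lambda\ne1,g$. Then
$$1+s=\frac{\lambda-g}{(1-g)\lambda},\qquad H(s)=\frac{\lambda\Pi(s)-I}{\lambda-1}. \tag{8}$$
Let $\Lambda=(\lambda-g)I+(\lambda-1)B_-$. By (7), $(I+B_-)(\lambda I-M)=\Lambda+gUA$. As $B_-$ is strictly block triangular,
$$\det(\lambda I-M)=(\lambda-g)^\nu\det(I+gA\Lambda^{-1}U).$$
Given $q$, put $z=\Lambda^{-1}Uq$ and $q_j=q-(\lambda-1)g\sum_{k\le j}\alpha^kz^k$. The equation $\Lambda z=Uq$ says that $(\lambda-g)\alpha^jz^j=Q_jq_{j-1}$. This gives the recursion
$$q_j=\Big(I-\frac s{1+s}Q_j\Big)q_{j-1}=(I+sQ_j)^{-1}q_{j-1}.$$
Thus $q_L=\Pi^{-1}q$, and
$$I+gA\Lambda^{-1}U=I+\frac{I-\Pi^{-1}}{\lambda-1}=\Pi^{-1}H .$$
It remains to use $\det\Pi=(1+s)^\nu$ and (8). ∎

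## 6 An unstable equilibrium for the $L$ person game

Let $K>20$ be a large absolute constant and $C_1=210K$. Let $C_2\ge16C_1$ be an absolute constant that is sufficiently large in terms of $K$. Assume that
$$L\ge\frac{C_2}{g(1-g)}. \tag{9}$$

*Step for construction of the game.* Put $\kappa=\arctan1=0.785\ldots$ and
$$m=\lfloor L/7\rfloor,\qquad h=\frac1{gm},\qquad\rho=\frac1{\gamma m}=(1-g)h,\qquad\delta=Kh,$$
and define $\eta>0$ by $\sinh\eta=\delta\sqrt\rho$. Since $L\le14m$, we have $h\le14(1-g)/C_2$. So $h$, $\delta$ and $\eta$ are as small as we wish.

There are four channels. With $n_0=\lceil1/(2\kappa\rho)\rceil$, their weights are
$$(\pi_1,\pi_2,\pi_3,\pi_4)=\frac{(n_0,\ n_0,\ 1,\ 2n_0)}{4n_0+1}.$$
Write $\tau=1/(2n_0+1)$. The gains and the sets $S_j$ are as follows.

| group | users | $\ln\alpha^j$ | $S_j$ |
|---|---|---|---|
| I | $1,\dots,3m$ | $(\eta,\eta,\eta,-\eta)$ | $\{1,2,3\}$ |
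| II | $3m+1,\dots,6m$ | $(-\eta,-\eta,\eta,\eta)$ | $\{3,4\}$ |
| III | $6m+1,\dots,7m$ | $(3\eta,\eta,-\eta,-\eta)$ | $\{1,2\}$ |
| rest | $7m+1,\dots,L$ | $(-\eta,-\eta,-\eta,\eta)$ | $\{4\}$ |

The mismatch is
$$\varepsilon=4\eta\le\frac{4K\sqrt{1-g}}{(gm)^{3/2}}<\frac{C_1\sqrt{1-g}}{(gL)^{3/2}}. \tag{10}$$
Finally, put
$$T^{j*}_i=\frac{[1-1/\alpha^j_i]_+}{1-g},\qquad\bar T^j=\sum_i\pi_iT^{j*}_i,\qquad N_i=1-\gamma\sum_j[\alpha^j_i-1]_+ .$$
The noise is positive, because $N_i\ge1-\gamma L(e^{3\eta}-1)$ and
$$\gamma L\eta\le14\eta/\rho\le14K\sqrt{h/(1-g)}\le14K\sqrt{14/C_2}.$$
We have $p_i(T^*)=1$ and $F^j_i(T^*)=\max\{1,1/\alpha^j_i\}$. Hence $T^*$ is a strict equilibrium with supports $S_j$. Since $gL\ge16C_1$, any game with mismatch below the last bound in (10) satisfies the hypothesis of Theorem 2. In particular, the equilibrium is unique.

*Step for computation of $\Pi$.* Use coordinates $(u,v,c,x)$ for the vector
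$$q=(u+\sqrt\rho\,x,\ u-\sqrt\rho\,x,\ c,\ v).$$
With $\zeta=x\cosh\eta-\delta u$, the projections of the three groups are
$$\begin{aligned}
Q_{\rm I}(u,v,c,x)&=\big(\tau(u-c),\ 0,\ (1-\tau)(c-u),\ x\big),\\
Q_{\rm II}(u,v,c,x)&=\big(0,\ \tau(v-c),\ (1-\tau)(c-v),\ 0\big),\\
Q_{\rm III}(u,v,c,x)&=\big(\rho\delta\zeta,\ 0,\ 0,\ \zeta\cosh\eta\big).
\end{aligned}$$
The remaining users have $Q_j=0$. Put $s=\omega/m$, $y=(1+s)^m$ and $w=y^3$. Then $1/\lambda=1-\rho\omega$ and
$$\Pi=\big(I+(w-1)Q_{\rm I}\big)\big(I+(w-1)Q_{\rm II}\big)\big(I+(y-1)Q_{\rm III}\big).$$
Applying the factors from right to left gives $\Pi(u,v,c,x)=(u_2,v_1,c_2,wx_1)$, where
$$\begin{aligned}
u_1&=u+\rho\delta(y-1)\zeta, & x_1&=x+(y-1)\zeta\cosh\eta,\\
v_1&=v+\tau(w-1)(v-c), & c_1&=c+(1-\tau)(w-1)(c-v),\\
u_2&=u_1+\tau(w-1)(u_1-c_1), & c_2&=c_1+(1-\tau)(w-1)(c_1-u_1).
\end{aligned}$$

*Step for location of an eigenvalue.* Let $\omega_0=2\kappa\mathrm i$, so that $e^{\omega_0}=\mathrm i$, and let $\omega=\omega_0+\delta\theta$ with complex $|\theta|\le1$. All constants in $O(\cdot)$ below are absolute and independent of $K$. We have $y=e^\omega+O(h)$ and $\tau/\rho=\kappa+O(h)$. The numbers $\rho$, $\tau$ and $\cosh\eta-1$ are $O(h)$, and $w-1$ is bounded away from zero.

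In the matrix $\rho\omega H=\Pi-(1-\rho\omega)I$, divide the first two rows by $\rho$ and the third by $w-1$. By the formulas above, the result is $W+O(h)$, where
$$W=\begin{pmatrix}
\kappa(w-1)+\omega-\delta^2(y-1)&\kappa(w-1)^2&-\kappa w(w-1)&\delta(y-1)\\
0&\kappa(w-1)+\omega&-\kappa(w-1)&0\\
-1&-w&1+w&0\\
-\delta w(y-1)&0&0&wy-1
\end{pmatrix}$$
and where we may now take $y=e^\omega$ and $w=e^{3\omega}$. Expanding the determinant,
$$\det W=(wy-1)\big(f-\delta^2(y-1)f_1\big)+\delta^2w(y-1)^2f_1,$$
with
$$f=\omega\big(2\kappa(w-1)+\omega(1+w)\big),\qquad f_1=\kappa(w-1)+\omega(1+w).$$

At $\omega_0$ we have $y=\mathrm i$ and $w=-\mathrm i$, so both $wy-1$ and $f$ vanish. This is the resonance for which the weights and group sizes were chosen. At the same point,
$$(wy-1)'=4,\qquad f'=2\kappa(1+\mathrm i)(6\kappa+1),\qquad f_1=\kappa(1+\mathrm i),\qquad w(y-1)^2=-2 .$$
Therefore
$$\det W=2\kappa(1+\mathrm i)\,\delta^2\big(4(6\kappa+1)\theta^2-1\big)+O(\delta^3).$$
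For $\delta=0$ the last row and column of $W$ vanish and the remaining block is singular. So all $3\times3$ minors of $W$ are $O(\delta)$, and the error $O(h)$ in the entries changes the determinant by only $O(h\delta+h^2)$. Thus, up to a nonvanishing holomorphic factor, $\det H$ equals
$$4(6\kappa+1)\theta^2-1+O(\delta+1/K).$$

The quadratic has roots $\pm\theta_0$ with $\theta_0=0.209\ldots$. Choose first $K$ and then $C_2$ large. By Rouché's theorem, $\det H$ has exactly one zero, counted with multiplicity, in the disc $|\theta-\theta_0|<1/10$. At this zero $\operatorname{Re}\omega>\delta/10$ and $|\omega|<2$. As $\delta>20\rho$,
$$|1/\lambda|^2=|1-\rho\omega|^2\le1-\rho\delta/5+4\rho^2<1 .$$
Together with Lemma 3, this establishes the following.

**Proposition 1.** *Under (9), the game constructed above satisfies (10) and has a unique equilibrium. This equilibrium is strict, and $M$ has a simple eigenvalue $\lambda_0$ with $|\lambda_0|>1$.*

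## 7 Non-convergence of the water filling algorithm

Instability alone does not exclude convergence. A round of IWFA is not invertible, so a trajectory might leave the equilibrium and later land exactly on its stable subspace. We show that this happens only for a null set of games.

Keep $g$, $L$ and the weights fixed, and regard a game as a point $(\alpha,N,\bar T)\in\mathbb R^{5L+4}$. Let $\mathcal U$ be a small open ball around the game of Section 6. All games in $\mathcal U$ have mismatch below the last bound in (10), and so have a unique equilibrium. Being unique, the equilibrium depends continuously on the game. Hence, for $\mathcal U$ small enough, it is strict with supports $S_j$, and $\lambda_0$ extends to a real-analytic eigenvalue $\lambda$ of $M$ with $|\lambda|>1$.

Fix nonnegative vectors $\xi^1,\dots,\xi^L$ and start from $T^j=\bar T^j\xi^j$. This includes the zero and the uniform starting points. Let $\sigma$ be a list that prescribes a nonempty set of channels for each step of finitely many rounds. Let $X_\sigma$ be the profile obtained by replying on these sets according to (1), whether or not the replies are best replies. Put
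$$Y_\sigma=\Psi X_\sigma,\qquad r_\sigma=\Psi Y_\sigma-Y_\sigma\in E,\qquad\Phi_\sigma=\operatorname{adj}(\lambda I-M)\,r_\sigma ,$$
where $\operatorname{adj}$ denotes the adjugate. The vector $r_\sigma$ is polynomial in the gains and their reciprocals and is affine in $(N,\bar T)$. So $\Phi_\sigma$ is real-analytic on $\mathcal U$.

**Lemma 4.** *For every list $\sigma$, the function $\Phi_\sigma$ is not identically zero on $\mathcal U$.*

*Proof.* Suppose that it is. We will continue the identity $\Phi_\sigma=0$ to a point where $\lambda=1$ and find a contradiction there.

*Step 1: a one-parameter family.* Replace the gains of group III on channels 1 and 2 by $e^{2\eta}a$ and $e^{2\eta}/a$, so that $a=e^\eta$ gives the original gains. Keep the other gains and the powers fixed, and let $N$ vary freely. Put $a_\pm=(a\pm1/a)/2$ and, in channel coordinates, $\mathbf e_\pm=(1,\pm1,0,0)$. Then
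$$Q_{\rm III}\,q=\frac{\langle a_+\mathbf e_--a_-\mathbf e_+,\,q\rangle}{\|\mathbf e_+\|^2}\,(a_+\mathbf e_-+a_-\mathbf e_+).$$
This matrix has rank one and occurs once in the three-factor formula for $\Pi$. So $\det H$ is affine in $a_-^2$, $a_-a_+$ and $a_+^2=1+a_-^2$. Exchanging channels 1 and 2 changes the sign of $a_-$ and preserves $Q_{\rm I}$ and $Q_{\rm II}$, so the term $a_-a_+$ is absent. By Lemma 3, there are polynomials $\chi_0,\chi_1$ with
$$\det(\lambda I-M)=\chi_0(\lambda)+a_-^2\,\chi_1(\lambda). \tag{11}$$

*Step 2: the values at $\lambda_0$ and at $1$.* For $a=1$ all $Q_j$ are orthogonal projections. At $\lambda_0$ we have $\operatorname{Re}s>0$, so $\|\Pi q\|\ge\|q\|$ for all complex $q$, and $\lambda_0\Pi-I$ is invertible. By (8) and Lemma 3, $\chi_0(\lambda_0)\ne0$. Since (11) vanishes at $\lambda=\lambda_0$, $a=e^\eta$, also $\chi_1(\lambda_0)\ne0$.

At $\lambda=1$ we have $H(0)=J+\gamma mQ_{\rm III}$, where $J=I+3\gamma m(Q_{\rm I}+Q_{\rm II})$ is self-adjoint and positive definite. Moreover,
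$$J\mathbf e_-=(1+3\gamma m)\mathbf e_-,\qquad\langle J\mathbf e_+,\mathbf e_+\rangle=(1+3\gamma m\tau)\|\mathbf e_+\|^2 .$$
Therefore
$$\det H(0)=\det J\cdot\Big(1+\frac{\gamma m\,a_+^2}{1+3\gamma m}-\gamma m\,\mu\,a_-^2\Big),$$
where, by the Cauchy–Schwarz inequality,
$$\mu=\frac{\langle J^{-1}\mathbf e_+,\mathbf e_+\rangle}{\|\mathbf e_+\|^2}\ge\frac1{1+3\gamma m\tau}>\frac1{1+3\gamma m}.$$
So $\chi_0(1)>0>\chi_1(1)$. Hence the rational function $t=-\chi_0/\chi_1$ is finite and positive both at $1$ and at $\lambda_0$, where it equals $\sinh^2\eta$.

*Step 3: continuation.* Near $a=e^\eta$ the simple eigenvalue $\lambda(a)$ is holomorphic, and $t(\lambda(a))=a_-^2$. The right side has nonzero derivative there. So $t$ is not constant, and $\lambda(a)$ has a local holomorphic inverse $a(\lambda)$. This inverse is a root of
$$a^4-(2+4t(\lambda))a^2+1=0 .$$
The roots are simple and nonzero whenever $t(\lambda)\notin\{0,-1,\infty\}$. Continue $a(\lambda)$ from $\lambda_0$ to $1$ along a path that avoids the finitely many exceptional points. Since $t(1)>0$, it ends at a real number $a_1\ne0,\pm1$.

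By assumption, $\operatorname{adj}(\lambda(a)I-M)\,r_\sigma=0$ for real $a$ near $e^\eta$ and for $N$ in an open set. The left side is holomorphic in $a$ and affine in $N$. So the identity holds for all $N$ and persists along the path. Thus, at $a=a_1$,
$$\det(I-M)=0,\qquad\operatorname{adj}(I-M)\,r_\sigma=0\quad\text{for all }N\in\mathbb R^4 .$$
By (11), the derivative of $\det(I-M)$ with respect to $a$ is nonzero at $a_1$. By Jacobi's formula, $\operatorname{adj}(I-M)\ne0$. A nonzero row of this matrix is a real functional $\ell\ne0$ on $E$ such that $\ell\circ(I-M)=0$ and $\ell(r_\sigma)=0$ for all $N$.

*Step 4: contradiction.* Write $\ell(r)=\langle\varphi,(I+B_-)r\rangle$ with $0\ne\varphi\in E$. By (7) and (6),
$$\langle\varphi,Bz\rangle=0\ \text{ for all }z\in E,\qquad\sum_j\langle\varphi^j,F^j(Y_\sigma)\rangle=0\ \text{ for all }N .$$
Change $N$ by an arbitrary vector $N'$. The powers are fixed, so $Y_\sigma$ changes by some $z\in E$. The last sum then changes by $\langle\varphi,Bz\rangle+\langle\sum_j\varphi^j/\alpha^j,N'\rangle$. It follows that $\sum_j\varphi^j/\alpha^j=0$. But then
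$$0=\langle\varphi,B\varphi\rangle=(1-g)|\varphi|^2+g\Big\langle\sum_j\varphi^j/\alpha^j,\,A\varphi\Big\rangle=(1-g)|\varphi|^2,$$
which contradicts $\varphi\ne0$. ∎

**Theorem 3.** *There are absolute constants $C_1,C_2$ with the following property. For every $g\in(0,1)$ and $L\ge C_2/(g(1-g))$ there are four channel weights and a nonempty open set $\mathcal U$ of data $(\alpha,N,\bar T)$ such that:*

*(i) every game in $\mathcal U$ has mismatch less than $C_1\sqrt{1-g}\,(gL)^{-3/2}$, has a unique equilibrium, and satisfies the hypothesis of Theorem 2;*

*(ii) for every fixed $\xi\ge0$ and almost every game in $\mathcal U$, IWFA started from $T^j=\bar T^j\xi^j$ does not converge, and infinitely often some user selects a set of channels different from its equilibrium set;*

*(iii) for almost every game in $\mathcal U$, IWFA fails to converge from almost every strategy profile.*

*Proof.* Part (i) was shown above. For (ii), suppose that in some game of $\mathcal U$, from some round on, every best reply of every user $j$ has support $S_j$. Let $\sigma$ list the supports used in the earlier rounds. From $Y_\sigma$ on, the differences between consecutive end-of-round profiles are $M^kr_\sigma$, $k\ge0$, and they are bounded. On the other hand,
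$$\operatorname{adj}(\lambda I-M)\,M^kr_\sigma=\lambda^k\Phi_\sigma,\qquad|\lambda|>1 .$$
So $\Phi_\sigma=0$ for this game. By Lemma 4 and analyticity, each $\Phi_\sigma$ vanishes only on a null set, and there are countably many lists $\sigma$. This proves the statement about supports.

If IWFA converges, its limit is an equilibrium by continuity of best replies. That equilibrium is unique and strict, so the supports are eventually $S_j$. This completes (ii). Part (iii) follows by Fubini's theorem, with each $\xi^j$ ranging over the strategies of unit power. ∎

Unequal weights are not essential. Split the four channels into $n_0$, $n_0$, $1$ and $2n_0$ identical sub-carriers. This changes neither the mismatch nor the run of IWFA from the zero or uniform starting point. So non-convergence at the same mismatch also occurs in the OFDM case $\pi_i=1/n$, with $n=O(gL/(1-g))$.

Let $\varepsilon_*(L,g)$ be the supremum of those $\varepsilon$ for which IWFA converges from every starting point in every $L$ user game with crosstalk $g$ and mismatch at most $\varepsilon$. Theorems 1 and 3 give the main result.

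**Theorem 4.** *For all $g\in(0,1)$ and $L\ge C_2/(g(1-g))$,*
$$\frac1{16}\cdot\frac{\sqrt{1-g}}{(gL)^{3/2}}\ \le\ \varepsilon_*(L,g)\ \le\ C_1\,\frac{\sqrt{1-g}}{(gL)^{3/2}} .$$
*The same bounds hold if only games with four channels are allowed, or if only games with equal weights are allowed.*

## 8 Examples

*Two users scenario.* Let two users with equal gains both use the same two channels. Then $\nu=2$ and $\det H(s)=1+\gamma(2+s)$, so Lemma 3 gives $\det(\lambda I-M)=\lambda(\lambda-g^2)$. The error contracts by $g^2$ per round, in agreement with the slowdown near $g=1$ reported in [1].

*Many users scenario.* Take $g=0.9$, as in [1], and $L=100$. Theorem 1 guarantees convergence in cyclic order up to a mismatch of about $2.3\cdot10^{-5}$. Theorem 2 guarantees it in random order up to about $2.1\cdot10^{-3}$. The ratio of the two guarantees is $gL$, and Theorem 4 shows that for large $L$ the true tolerances differ by a factor at least of this order. We have not evaluated $C_1$ and $C_2$, so we do not claim a non-convergent game with $L=100$.

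## 9 Conclusion

We have determined how far the convergence of IWFA extends beyond the symmetric water filling game. For $L\ge C_2/(g(1-g))$, the tolerated mismatch of the fading gains is of order $\sqrt{1-g}\,(gL)^{-3/2}$. Beyond it there are open sets of games with a unique equilibrium in which non-convergence is typical. Drawing the updating user at random restores convergence in all the games of our construction.

Our results concern convergence of the strategies. The example has low signal to interference ratios, and we have not estimated the size of the oscillation or its cost in rate. The best constants, the smallest number of users for which IWFA can fail in this model, and the exact tolerance of random order remain open.

## References

[1] E. Altman, K. Avrachenkov and A. Garnaev, "Closed form solutions for symmetric water filling games", INRIA Research Report no. 6254, arXiv:0707.3936, 2007.

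[2] O. Candogan, A. Ozdaglar and P. Parrilo, "Dynamics in near-potential games", arXiv:1107.4386, 2011.

[3] T. Cover and J. Thomas, *Elements of Information Theory*, Wiley, 1991.

[4] S. He, M. Li, S. Zhang and Z.-Q. Luo, "A nonconvergent example for the iterative water-filling algorithm", *Numerical Algebra, Control and Optimization*, v.1(1), pp.147–150, 2011.

[5] T. Heinrich, Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush and S. Wiese, "Best-response dynamics, playing sequences, and convergence to equilibrium in random games", arXiv:2101.04222, 2021.

[6] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel – A tutorial", arXiv:0903.2174, 2009.

[7] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines", *EURASIP Journal on Applied Signal Processing*, article 24012, 2006.

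[8] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach", *Annals of Operations Research*, v.46, pp.157–178, 1993.

[9] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function", *Mathematical Programming*, v.144, pp.1–38, 2014.

[10] G. Scutari, F. Facchinei, J.-S. Pang and D.P. Palomar, "Real and complex monotone communication games", arXiv:1212.6235.

[11] G. Scutari, D.P. Palomar and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels", arXiv:0801.2480, 2008.

[12] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version", arXiv:1604.07130, 2016.

[13] W. Yu, G. Ginis and J.M. Cioffi, "Distributed multiuser power control for digital subscriber lines", *IEEE JSAC*, v.20(5), pp.1105–1115, 2002.

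[14] W. Yu, W. Rhee, S. Boyd and J.M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels", *IEEE Trans. Information Theory*, v.50(1), pp.145–152, 2004.
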